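# Sharp error estimates for Minty vector variational-like inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give quantitative forms of the Minty principle for locally Lipschitz criteria that are pseudoinvex with respect to a kernel satisfying Condition (C). Suppose that the feasible set is compact and convex, the kernel is continuous and skew, and the criteria are also quasiinvex. If a point violates the Minty vector variational-like inequality by at most $\gamma$, then its value lies within $\gamma(1+\ln(M/\gamma))$ of the efficient values, where $M$ is a Lipschitz constant times a bound for the kernel. This estimate is attained, and it is independent of the number of criteria. For the weak inequality, the rate is governed by a modulus of pseudoinvexity. For Hölder moduli we find the best asymptotic constant that is valid for all order units. It depends on the ordering cone only through the length $\ell$ of a longest chain of exposed faces. For invex criteria and a small violation $\varepsilon$, the leading term is $2\cos\frac{\pi}{\ell+1}\sqrt{M\varepsilon}$, and for the Pareto cone we determine the exact bound.

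**Keywords** Minty vector variational-like inequalities · Pseudoinvex functions · Gap functions · Error estimates · Vector optimization

**Mathematics Subject Classification** 90C29 · 49J40 · 49J52 · 26B25

## 1 Introduction

Giannessi [11] proved that, for differentiable convex criteria, the efficient solutions of a vector optimization problem are exactly the solutions of a vector variational inequality of Minty type. Yang et al. [19] extended this principle to pseudoconvex criteria. Yang and Yang [18] treated differentiable pseudoinvex criteria whose kernel $\eta$ satisfies Condition (C) of Mohan and Neogy [14]. Rezaie and Zafarani [16] passed to locally Lipschitz criteria and Clarke's subdifferential. Their Theorem 4.1 states that an efficient solution of a pseudoinvex problem with a skew kernel solves the Minty vector variational-like inequality.

Converse implications for nonsmooth problems were obtained by Al-Homidan and Ansari [1] and by Ansari and Lee [2]; see also [3]. Crespi et al. [7] treated weak efficiency for arbitrary ordering cones. Crespi and Schrage [9] treated efficiency of cone-convex maps for polyhedral cones. The well-posedness of the optimization problem and of the variational inequality was compared in [8].

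These results are qualitative. They do not say how far from efficiency a point can be when it satisfies the Minty inequality approximately. For one convex criterion, it suffices to integrate along the segment leading to a minimizer. With several criteria, the criterion that satisfies the inequality may change along a segment. The usual proof then finds a violation only on an initial piece of uncontrolled length. We know of no earlier sharp rate in the vector case.

In this paper we complete Theorem 4.1 of [16] by quantitative converses and show that they are best possible. All of them assume Condition (C) and a bound $M$ for the pairings of subgradients with the kernel.

Theorem 4.1 below concerns efficiency. It assumes a compact convex feasible set, a continuous skew kernel, and pseudoinvex and quasiinvex criteria. It shows that the logarithmic estimate for one criterion remains true, with the same constant, for any number of criteria. The proof rests on Theorem 3.2, which produces a segment, issuing from a limit of efficient points, on which all criteria are monotone.

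For the weak inequality no compactness is needed, but with two or more criteria the logarithmic estimate fails. Theorem 5.1 gives a rate in terms of a modulus of pseudoinvexity. Theorem 5.2 gives the best asymptotic constant for Hölder moduli and every closed convex pointed solid cone, uniformly in the order unit. Theorem 5.3 gives the exact bound for invex criteria and the Pareto cone.

Section 2 fixes the notation, and Sect. 3 contains two results on pseudoinvex functions. Sections 4 and 5 treat the Minty inequality and its weak form, respectively.

## 2 Preliminaries

Let $X$ be a real Banach space, $K$ a nonempty subset of an open set $\Omega\subseteq X$, and $f:\Omega\to\mathbb R^n$ a locally Lipschitz map. Let $C\subseteq\mathbb R^n$ be a closed convex pointed cone with nonempty interior, and let $C^+$ be its dual cone. Fix an order unit $e\in\operatorname{int}C$. Let $\Lambda$ be the closure of the set of extreme points of $\{\lambda\in C^+:\lambda\cdot e=1\}$.

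The set $\Lambda$ is compact and spans $\mathbb R^n$. A vector $v$ belongs to $C$ if and only if $\lambda\cdot v\ge0$ for all $\lambda\in\Lambda$. We put
$$f_\lambda=\lambda\cdot f,\qquad \|v\|_e=\max_{\lambda\in\Lambda}|\lambda\cdot v|.$$
The *Pareto case* is $C=\mathbb R^n_+$, $e=(1,\dots,1)$. In this case the $f_\lambda$ are the components of $f$, and $\|\cdot\|_e$ is the maximum norm.

The exposed faces of $C^+$ are the sets $N(v)=\{\lambda\in C^+:\lambda\cdot v=0\}$, $v\in C$. We denote by $\ell(C)$ the largest number of members of a strictly increasing chain of nonzero exposed faces of $C^+$; compare [12]. Dimension increases strictly along such a chain, so $\ell(C)\le n$. One has $\ell=n$ for $\mathbb R^n_+$ and $\ell=2$ for a Lorentz cone of dimension at least two. For the positive semidefinite matrices of order $m$, one has $\ell=m$.

We write $\partial f_\lambda$ for Clarke's subdifferential and $f_\lambda^\circ(x;v)=\max\langle\partial f_\lambda(x),v\rangle$. We use the following standard facts [6].

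- The function $f^\circ_\lambda(x;v)$ is sublinear in $v$, continuous in $\lambda$, and jointly upper semicontinuous in $(\lambda,x,v)$.
- If $t\mapsto f_\lambda(x+tv)$ is differentiable at $0$, its derivative lies in $\langle\partial f_\lambda(x),v\rangle$.

**Definition 2.1** Let $\eta:K\times K\to X$. The set $K$ is *invex* if $y+t\eta(x,y)\in K$ for all $x,y\in K$ and $t\in[0,1]$. The kernel $\eta$ is *skew* if $\eta(x,y)=-\eta(y,x)$. It satisfies *Condition (C)* if, for all such $x,y,t$,
$$\eta(y,y+t\eta(x,y))=-t\eta(x,y),\qquad \eta(x,y+t\eta(x,y))=(1-t)\eta(x,y).$$

We assume throughout that $K$ is invex, that $\eta$ satisfies Condition (C), and that $M>0$ satisfies
$$|\langle\xi,\eta(x,y)\rangle|\le M\qquad(x,y,z\in K,\ \lambda\in\Lambda,\ \xi\in\partial f_\lambda(z)).\tag{2.1}$$
If the $f_\lambda$ are $L$-Lipschitz and $\|\eta\|\le D$, one may take $M=LD$. Such an $M$ exists whenever $K$ is compact and $\eta$ is continuous.

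**Definition 2.2** In each item below, the condition is required for all $\lambda\in\Lambda$, $x,y\in K$ and $\zeta\in\partial f_\lambda(y)$. The map $f$ is

1. *invex* if $f_\lambda(x)-f_\lambda(y)\ge\langle\zeta,\eta(x,y)\rangle$;
2. *pseudoinvex* if $\langle\zeta,\eta(x,y)\rangle\ge0$ implies $f_\lambda(x)\ge f_\lambda(y)$;
3. *quasiinvex* if $f_\lambda(x)\le f_\lambda(y)$ implies $\langle\zeta,\eta(x,y)\rangle\le0$.

The next lemma is a known consequence of Condition (C); see [20].

**Lemma 2.1** *Let $d=\eta(x,y)$ and $z_t=y+td$. Then $\eta(z_s,z_t)=(s-t)d$ for all $s,t\in[0,1]$.*

*Proof* Since $z_t+\eta(y,z_t)=y$, the first identity of Condition (C), with parameter $1$, gives $\eta(z_t,y)=-\eta(y,z_t)=td$. Apply this conclusion with base point $z_t$, writing
$$z_s=z_t+\Big(1-\frac st\Big)\eta(y,z_t)\quad(s<t),\qquad z_s=z_t+\frac{s-t}{1-t}\,\eta(x,z_t)\quad(s>t).$$
The case $s=t$ is Condition (C) with parameter $0$. □

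**Lemma 2.2** (Fan [10]) *Let $K$ be compact and convex. Let $\varphi:K\times K\to\mathbb R$ be upper semicontinuous in the first argument and convex in the second, with $\varphi(x,x)=0$ for all $x$. Then some $x\in K$ satisfies $\varphi(x,z)\ge0$ for all $z\in K$.*

We denote by (VP) the problem of minimizing $f$ on $K$ with respect to $C$. A point $y\in K$ is *efficient* if no $x\in K$ satisfies $f(y)-f(x)\in C\setminus\{0\}$. It is *weakly efficient* if no $x\in K$ satisfies $f(y)-f(x)\in\operatorname{int}C$. The set of efficient points is denoted by $E$.

## 3 Pseudoinvex and quasiinvex functions

We first attach a modulus to pseudoinvexity. It will be used in Sect. 5.

**Definition 3.1** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The map $f$ is *$\omega$-pseudoinvex* if, for all $\lambda\in\Lambda$, $x,y\in K$, $\zeta\in\partial f_\lambda(y)$ and $r\ge0$,
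$$\langle\zeta,\eta(x,y)\rangle\ge-r\ \Longrightarrow\ f_\lambda(x)\ge f_\lambda(y)-\omega(r).$$

Such a map is pseudoinvex. An invex map has the modulus $\omega(r)=r$.

**Theorem 3.1** *If $K$ is compact and $\eta$ is continuous, then every pseudoinvex $f$ has a modulus.*

*Proof* For $r\ge0$, the set of triples $(\lambda,x,y)$ with $f^\circ_\lambda(y;\eta(x,y))\ge-r$ is compact and contains those with $x=y$. Let $\omega_0(r)$ be the maximum of $f_\lambda(y)-f_\lambda(x)$ on this set. The function $\omega_0$ is bounded and nondecreasing. By compactness and pseudoinvexity, $\omega_0(r)\to\omega_0(0)=0$ as $r\to0$.

Hence, for each $a>0$, there is $b\ge0$ with $\omega_0(r)\le a+br$ for all $r$. The infimum of these affine majorants is a modulus for $f$. □

**Remark 3.1** In the Pareto case, if moreover $X=\mathbb R^m$ and $K,\eta,f$ are semialgebraic, then $\omega_0$ is semialgebraic. Hence $f$ has a Hölder modulus $\kappa r^\theta$ with $0<\theta\le1$; see [5, Sect. 2.6].

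The following result is the main step toward the estimate of Sect. 4.

**Theorem 3.2** *Let $K$ be compact and convex, $\eta$ continuous, and $f$ pseudoinvex and quasiinvex. For each $y\in K$ there is $\bar x\in\operatorname{cl}E$ such that, with $d=\eta(y,\bar x)$,*
$$\langle\xi,d\rangle\ge0\qquad(\lambda\in\Lambda,\ 0<t\le1,\ \xi\in\partial f_\lambda(\bar x+td)).\tag{3.1}$$
*The inequality is strict whenever $f_\lambda(\bar x+td)>f_\lambda(\bar x)$. In particular, all the functions $t\mapsto f_\lambda(\bar x+td)$ are nondecreasing on $[0,1]$.*

*Proof* Put
$$\Delta_\lambda(x)=f_\lambda(x)-\min_{0\le t\le1}f_\lambda(x+t\eta(y,x)).$$
This function is nonnegative and continuous in $(\lambda,x)$. Let $\Lambda(x)$ be the set of $\lambda\in\Lambda$ that maximize $\Delta_\lambda(x)$. The map $\Lambda(\cdot)$ has nonempty values and compact graph.

Choose a basis $\mu_1,\dots,\mu_n$ of $\mathbb R^n$ in $\Lambda$. For $k\ge1$ define
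$$\varphi_k(x,z)=\max_{\lambda\in\Lambda(x)}f^\circ_\lambda(x;z-x)+\frac1k\sum_{j=1}^nf^\circ_{\mu_j}(x;z-x).$$
This function satisfies the assumptions of Lemma 2.2. So there is $x_k\in K$ with $\varphi_k(x_k,z)\ge0$ for all $z\in K$.

(a) *The point $x_k$ is efficient.* Suppose that $f(x_k)-f(x)\in C\setminus\{0\}$. Quasiinvexity gives $f^\circ_\lambda(x_k;\eta(x,x_k))\le0$ for all $\lambda\in\Lambda$. For some $j$ we have $f_{\mu_j}(x)<f_{\mu_j}(x_k)$, and pseudoinvexity gives $f^\circ_{\mu_j}(x_k;\eta(x,x_k))<0$. Thus $\varphi_k(x_k,z)<0$ at $z=x_k+\eta(x,x_k)\in K$, a contradiction.

(b) *Passage to the limit.* Take $z=x_k+\eta(y,x_k)$. By (2.1), there is $\lambda_k\in\Lambda(x_k)$ with
$$f^\circ_{\lambda_k}(x_k;\eta(y,x_k))\ge-nM/k.$$
Along a subsequence, $x_k\to\bar x\in\operatorname{cl}E$ and $\lambda_k\to\bar\lambda\in\Lambda(\bar x)$. Upper semicontinuity gives $f^\circ_{\bar\lambda}(\bar x;d)\ge0$.

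Since $\eta(\bar x+td,\bar x)=td$, pseudoinvexity yields $f_{\bar\lambda}(\bar x+td)\ge f_{\bar\lambda}(\bar x)$ for $t\in[0,1]$. That is, $\Delta_{\bar\lambda}(\bar x)=0$. As $\bar\lambda$ is a maximizer, $\Delta_\lambda(\bar x)=0$ for every $\lambda\in\Lambda$.

(c) *Monotonicity.* By (b), $f_\lambda(\bar x)\le f_\lambda(\bar x+td)$ for all $\lambda$ and $t$. Also $\eta(\bar x,\bar x+td)=-td$. Quasiinvexity now gives (3.1), and pseudoinvexity gives the strict inequality. The functions $t\mapsto f_\lambda(\bar x+td)$ are Lipschitz, and their derivatives are nonnegative almost everywhere. □

**Remark 3.2** Selecting the weights of the criteria by a fixed point argument is an idea of Negishi [15]. Reaching the closure of the efficient set through small positive weights goes back to Arrow et al. [4].

## 4 Vector variational-like inequalities

For $y\in K$, let $V(y)$ be the set of $x\in K$ such that
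$$f^\circ_\lambda(x;\eta(x,y))\le0\quad\text{for all }\lambda\in\Lambda,\text{ with strict inequality for some }\lambda.$$
The Minty vector variational-like inequality (MVLI) asks for $y\in K$ with $V(y)=\emptyset$. In the Pareto case, with $\partial f=\partial f_1\times\dots\times\partial f_n$, this is the problem of [16]:
$$\langle\partial f(x),\eta(x,y)\rangle\not\subseteq-\mathbb R^n_+\setminus\{0\}\qquad\text{for all }x\in K.$$

We measure the violation of (MVLI) at $y$ by
$$\gamma(y)=\sup\{|\langle\xi,\eta(x,y)\rangle|:\ x\in V(y),\ \lambda\in\Lambda,\ \xi\in\partial f_\lambda(x)\},$$
where $\sup\emptyset=0$. Then $0\le\gamma(y)\le M$, and $\gamma(y)=0$ exactly when $y$ solves (MVLI).

In the Pareto case, part (1) of the next theorem is the implication of [16, Theorem 4.1], and its proof is the same. Part (2) is the new estimate.

**Theorem 4.1** *Let $\eta$ be skew, let $f$ be pseudoinvex and quasiinvex, and let $y\in K$.*

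1. *If $y$ is efficient, then $\gamma(y)=0$.*
2. *If $K$ is compact and convex and $\eta$ is continuous, then*
$$\inf_{x\in E}\|f(y)-f(x)\|_e\le\gamma(y)\Big(1+\ln\frac M{\gamma(y)}\Big),\tag{4.1}$$
*where the right side is $0$ if $\gamma(y)=0$.*

*Proof* (1) Let $x\in V(y)$. By skewness and pseudoinvexity, $f_\lambda(y)\ge f_\lambda(x)$ for all $\lambda$. By quasiinvexity, one of these inequalities is strict. So $y$ is not efficient.

(2) Take $\bar x$ and $d$ from Theorem 3.2, and put $z_t=\bar x+td$. Condition (C) and skewness give
$$\eta(z_t,y)=-\eta(y,z_t)=-(1-t)d.$$
At $t=1$ both values of the kernel vanish. Applying pseudoinvexity in both directions, we obtain $f(z_1)=f(y)$.

Let $t_0$ be the largest $t\in[0,1]$ with $f(z_t)=f(\bar x)$. If $t_0<t<1$, then $f_\lambda(z_t)>f_\lambda(\bar x)$ for some $\lambda$, so Theorem 3.2 shows that $z_t\in V(y)$. Therefore, for every $\lambda\in\Lambda$ and almost every $t\in(t_0,1)$,
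$$0\le\frac{d}{dt}f_\lambda(z_t)\le\min\Big\{M,\frac{\gamma(y)}{1-t}\Big\}.$$
Integration gives
$$0\le f_\lambda(y)-f_\lambda(\bar x)\le\int_0^1\min\Big\{M,\frac{\gamma(y)}s\Big\}\,ds=\gamma(y)\Big(1+\ln\frac M{\gamma(y)}\Big).$$
Since $\bar x\in\operatorname{cl}E$ and $f$ is continuous, (4.1) follows. □

**Example 4.1** Equality occurs in (4.1) for every $C$, every $e$ and every value $\gamma\in(0,M]$. Take $K=[0,1]$, $\eta(x,y)=x-y$, and
$$f(t)=-\Big(\int_0^t\min\{M,\gamma/s\}\,ds\Big)e\quad(t\ge0),\qquad f(t)=-Mte\quad(t<0).$$
All $f_\lambda$ are convex. Moreover $E=\{1\}$, $\gamma(0)=\gamma$, and $\|f(0)-f(1)\|_e=\gamma(1+\ln(M/\gamma))$.

**Example 4.2** The point $\bar x$ cannot be replaced by an arbitrary efficient point that dominates $y$. Take $K$ and $\eta$ as above and $0<s\le1/2$. In the Pareto case with $n=2$, let
$$f_1(t)=\max\Big\{-t,\frac{s(t-1)}{1-s}\Big\},\qquad f_2(t)=-t.$$
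Then $M=1$, $V(0)=(0,s)$ and $\gamma(0)=s$. The efficient point $1$ satisfies $f(0)-f(1)=(0,1)$, however small $s$ is.

**Remark 4.1** When $\eta(x,y)=x-y$, part (2) needs only the compactness of $K_y=\{x\in K:f(y)-f(x)\in C\}$, and $E$ may be replaced by $E\cap K_y$. Indeed, the $f_\lambda$ are then quasiconvex, so $K_y$ is convex. Its efficient points are efficient in $K$, and restriction to $K_y$ does not increase $\gamma(y)$.

**Remark 4.2** When $\gamma(y)=0$, inequality (4.1) gives only $f(y)\in\operatorname{cl}f(E)$. In the Pareto case the classical argument [18, 19] gives $y\in E$, as follows.

Let $x$ dominate $y$. Put $d=\eta(x,y)$ and $p_i(t)=f_i(y)-f_i(y+td)$. Since $\eta(x,y+d)=0$, we have $p_i(1)\ge f_i(y)-f_i(x)\ge0$, and $p_i(1)>0$ for some $i$. Let $t>0$ be small. If $\max p_i>0$, pseudoinvexity gives $f_i^\circ(y+td;d)<0$. Otherwise $p_i(t)\le p_i(1)$, and quasiinvexity gives $f_i^\circ(y+td;d)\le0$. Hence $y+td\in V(y)$.

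## 5 Weak vector variational-like inequalities

In this section $K$ need not be compact or convex, and $\eta$ need not be skew or continuous. Put
$$u(y)=\sup_{x\in K}\min_{\lambda\in\Lambda}\big(f_\lambda(y)-f_\lambda(x)\big),\qquad \gamma_w(y)=\sup_{x\in K}\min_{\lambda\in\Lambda}\min_{\xi\in\partial f_\lambda(x)}\langle\xi,\eta(y,x)\rangle .$$
Both functions are nonnegative. The first is the usual merit function (see [17]), and it vanishes exactly at weakly efficient points. The second is a vector form of the dual gap function (see [13]). In the Pareto case it vanishes exactly at the solutions of the Minty weak inequality (MWVLI) of [16].

For invex $f$, the definition gives $\gamma_w\le u$. We seek the best estimate in the opposite direction.

We normalize $M=1$. This amounts to replacing $f$ by $f/M$ and $\omega(r)$ by $\omega(Mr)/M$. Fix $C$, $e$ and a modulus $\omega$ with $\omega(1)\ge1$, so that $\omega(r)\ge r$ on $[0,1]$. For $\varepsilon>0$ define
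$$S(\varepsilon)=\sup\{u(y):\gamma_w(y)\le\varepsilon\}.$$
The supremum is over all $X,K,\eta,y$ and all $\omega$-pseudoinvex $f$ that satisfy the assumptions of Sect. 2 with $M=1$. Let $\tau=\tau(\varepsilon)$ be the unique positive root of
$$\tau=\omega(\varepsilon/\tau).$$
It tends to $0$ with $\varepsilon$.

The first lemma reduces upper bounds to one variable. The second supplies the examples.

**Lemma 5.1** *Let $f$ be $\omega$-pseudoinvex, let $\gamma_w(y)\le\varepsilon$, and let $f_\lambda(y)-f_\lambda(x)\ge\delta$ for all $\lambda\in\Lambda$. Put $p(t)=f(y)-f(y+t\eta(x,y))$ and $p_\lambda=\lambda\cdot p$. Then:*

1. *each $p_\lambda$, $\lambda\in\Lambda$, is $1$-Lipschitz on $[0,1]$, with $p_\lambda(0)=0$ and $p_\lambda(1)\ge\delta$;*
2. *each $p_\lambda$ is nondecreasing on any interval on which $p_\lambda<\delta$;*
3. *for every $t\in(0,1]$ there is $\lambda\in\Lambda$ such that*
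$$p_\lambda(s)-p_\lambda(t)\le\omega\big((s-t)\varepsilon/t\big)\qquad(t\le s\le1).$$

*Proof* Let $d=\eta(x,y)$ and $z_t=y+td$. The Lipschitz bound follows from (2.1). Since $\eta(x,z_1)=0$, we have $f_\lambda(z_1)\le f_\lambda(x)$. This proves (1).

If $p_\lambda(t)<\delta$, then $f_\lambda(z_1)<f_\lambda(z_t)$. By pseudoinvexity and Lemma 2.1, $\langle\xi,d\rangle<0$ for all $\xi\in\partial f_\lambda(z_t)$. This proves (2).

Finally, $\eta(y,z_t)=-td$, so there are $\lambda$ and $\xi\in\partial f_\lambda(z_t)$ with $\langle\xi,d\rangle\ge-\varepsilon/t$. Definition 3.1, applied to $z_s$ and $z_t$, gives (3). □

**Lemma 5.2** *Let $\phi:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with $0\le-\phi'\le1$. Suppose that $-\phi'(s)\le\omega(-\phi'(t))$ whenever $t\le s$ are points of differentiability. Then $\phi$ is $\omega$-pseudoinvex on $[0,1]$ for $\eta(x,y)=x-y$.*

*Proof* If $x\le y$, then $\phi(x)\ge\phi(y)$. Let $x>y$, and let $a$ be the smaller one-sided derivative of $-\phi$ at $y$. If $\zeta(x-y)\ge-r$ for some $\zeta\in\partial\phi(y)$, then $a(x-y)\le r$. By concavity,
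$$\phi(y)-\phi(x)\le(x-y)\,\omega(a)\le\omega(a(x-y))\le\omega(r).\qquad\square$$

**Theorem 5.1** *For every $\varepsilon>0$ one has $S(\varepsilon)\le2\tau$. In the Pareto case with $n\ge2$, one also has $S(\varepsilon)\ge\tau(1-\tau)$.*

*Proof* Lemma 5.1 gives $\delta\le1$, and $\delta\le t+\omega(\varepsilon/t)$ for $0<t\le1$. If $\tau\le1$, take $t=\tau$. This proves the upper bound.

For the lower bound, assume $\tau<1$ and put $a=\varepsilon/\tau$. Then $\omega(a)=\tau<1$, so $a<1$. Let $f_1$ have slope $-a$ before $\tau$ and slope $-\tau$ after it. Let $f_2=\dots=f_n$ have slope $-1$ before $\tau$ and slope $0$ after it. Lemma 5.2 applies on $K=[0,1]$.

Using $f_1$ on $[0,\tau]$ and $f_2$ on $[\tau,1]$, we get $\gamma_w(0)\le\varepsilon$. On the other hand, each criterion decreases by at least $\tau(1-\tau)$ between $0$ and $1$. □

**Remark 5.1** For $\varepsilon\le1/4$ and $\omega(r)=r/(4\varepsilon)$, we get $\tau=1/2$. So two pseudoconvex criteria can have $\gamma_w(y)\le\varepsilon$ and $u(y)\ge1/4$. In contrast with Theorem 4.1, the modulus cannot be dispensed with here.

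We now determine the best constant for Hölder moduli. We use the convention $\infty^{-\theta}=0$.

**Lemma 5.3** *Let $0<\theta\le1$ and $\ell\ge1$. There are a number $c_\ell(\theta)$ and nodes $0=\sigma_0<\sigma_1<\dots<\sigma_\ell=\infty$ with*
$$\sigma_{j-1}+\sigma_j^{-\theta}=c_\ell(\theta)\qquad(1\le j\le\ell).$$
*If $0=s_0<\dots<s_q=\infty$ and $q\le\ell$, then $s_{j-1}+s_j^{-\theta}\le c_\ell(\theta)$ for some $j$. In particular, $c_\ell(\theta)$ is unique. Moreover,*
$$c_\ell(1)=2\cos\frac{\pi}{\ell+1}.$$

*Proof* For $\ell=1$ the value is $0$. Let $\ell\ge2$. Put $R_c(s)=(c-s)^{-1/\theta}$ for $s<c$, and $R_c(s)=\infty$ otherwise. The iterate $R_c^{\ell-1}(0)\in[0,\infty]$ is continuous in $c$. It is at least $1$ for $c=1$ and at most $1$ for $c=2$. So it equals $c$ for some $c$, and we take $\sigma_j=R_c^j(0)$.

For the second assertion, take the least $j\ge1$ with $s_j\ge\sigma_j$. Then $s_{j-1}\le\sigma_{j-1}$, and the inequality follows.

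For $\theta=1$, take $\sigma_j=\sin(j\alpha)/\sin((j+1)\alpha)$ for $j<\ell$, with $\alpha=\pi/(\ell+1)$. □

**Theorem 5.2** *Let $\omega(r)=\kappa r^\theta$ with $\kappa\ge1$ and $0<\theta\le1$, so that $\tau(\varepsilon)=(\kappa\varepsilon^\theta)^{1/(1+\theta)}$. Let $\ell=\ell(C)$.*

1. *For every $e\in\operatorname{int}C$,*
$$\limsup_{\varepsilon\to0}\frac{S(\varepsilon)}{\tau(\varepsilon)}\le c_\ell(\theta).$$
2. *For every $c<c_\ell(\theta)$ there is $e\in\operatorname{int}C$ with $\liminf_{\varepsilon\to0}S(\varepsilon)/\tau(\varepsilon)\ge c$. In the Pareto case, $S(\varepsilon)/\tau(\varepsilon)\to c_n(\theta)$. If $\omega(r)=r$, these lower bounds are realized with all $f_\lambda$ convex.*

*Proof* (1) Let $0<c<\limsup S/\tau$. There are $\varepsilon_k\to0$ and curves $p^k$ as in Lemma 5.1, with $\varepsilon=\varepsilon_k$ and $\delta=c\tau_k$, where $\tau_k=\tau(\varepsilon_k)$. We show that $c\le c_\ell(\theta)$.

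(a) *Rescaling.* Put $F^k(s)=p^k(\tau_ks)/\tau_k$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a map $F:[0,\infty)\to\mathbb R^n$. For $\lambda\in\Lambda$, the function $F_\lambda=\lambda\cdot F$ is $1$-Lipschitz and vanishes at $0$. Let
$$T=\inf\Big\{s:\max_{\lambda\in\Lambda}F_\lambda(s)\ge c\Big\}\in[c,\infty].$$
On a compact subinterval of $[0,T)$, we have $\lambda\cdot F^k<c$ for all $\lambda\in\Lambda$ once $k$ is large. By Lemma 5.1(2), $F_\lambda$ is nondecreasing on $[0,T)$. This holds for every $\lambda\in\Lambda$, and hence for every $\lambda\in C^+$.

(b) *The Minty condition in the limit.* Fix $s>0$, and let $\lambda_k$ be given by Lemma 5.1(3) at $t=\tau_ks$. Since $\kappa\varepsilon_k^\theta=\tau_k^{1+\theta}$, for fixed $s'>s$ and large $k$ we have
$$\lambda_k\cdot\big(F^k(s')-F^k(s)\big)\le\tau_k^\theta\Big(\frac{s'-s}s\Big)^\theta,\qquad c\le\lambda_k\cdot F^k(s)+s^{-\theta}.$$
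The second inequality comes from the endpoint $1$. A cluster point $\lambda(s)\in\Lambda$ of $(\lambda_k)$ therefore satisfies
$$F_{\lambda(s)}(s')\le F_{\lambda(s)}(s)\quad(s'>s),\qquad c\le F_{\lambda(s)}(s)+s^{-\theta}.\tag{5.1}$$

(c) *A chain of faces.* For $0<s<T$ let
$$N_s=\{\lambda\in C^+:F_\lambda\text{ is constant on }[s,T)\}.$$
This set is the intersection of the nested exposed faces $N(F(s')-F(s))$, $s<s'<T$. A nested family of faces is finite, so $N_s$ is an exposed face. It increases with $s$, and it contains $\lambda(s)$ by (a) and (5.1).

Hence there are $0=s_0<\dots<s_m=T$, with $m\le\ell$, such that $N_s$ is constant on each interval $(s_{j-1},s_j)$ and these $m$ faces are distinct. For $s\in(s_{j-1},s_j)$, the function $F_{\lambda(s)}$ is constant on $(s_{j-1},T)$. Therefore
$$F_{\lambda(s)}(s)=F_{\lambda(s)}(s_{j-1})\le s_{j-1}.$$
Letting $s\to s_j$ in (5.1), we obtain
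$$c\le s_{j-1}+s_j^{-\theta}\qquad(1\le j\le m).\tag{5.2}$$

If $T=\infty$, Lemma 5.3 gives $c\le c_\ell(\theta)$. Suppose that $T<\infty$. Some $\lambda\in\Lambda$ has $F_\lambda(T)=c>F_\lambda(s)$ for all $s<T$. So no $N_s$ equals $C^+$, and $m\le\ell-1$. Put $s_{m+1}=\infty$. Since $c\le T=s_m$, inequality (5.2) holds for $j=m+1$ as well, and Lemma 5.3 applies again.

(2) We may assume that $\ell\ge2$.

(a) *Choice of the order unit.* Take a chain
$$\{0\}=N(v_0)\subsetneq N(v_1)\subsetneq\dots\subsetneq N(v_\ell)=C^+,$$
where $v_0\in\operatorname{int}C$. A face is generated by the extreme rays that it contains. So we can choose $\mu_k\in N(v_k)\setminus N(v_{k-1})$ on an extreme ray of $C^+$. For small $\rho>0$ put
$$b_j=\rho^{\ell-j}v_{j-1},\qquad e=\sum_{j=1}^\ell b_j\in\operatorname{int}C,\qquad\lambda_k=\frac{\mu_k}{\mu_k\cdot e}\in\Lambda.$$
Then
$$\lambda_k\cdot b_j=0\quad(j>k),\qquad\sum_{j<k}\lambda_k\cdot b_j=O(\rho).\tag{5.3}$$

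Let $w=\sum_{j<\ell}\sigma_j^{-\theta}b_j$. Let $\nu\ge0$ be the largest number such that $w'=w-\nu b_\ell$ belongs to $C$. Then $\nu\le(\mu_\ell\cdot w)/(\mu_\ell\cdot b_\ell)=O(\rho)$. Since $w'$ is a boundary point of $C$, some $\lambda^*\in\Lambda$ satisfies $\lambda^*\cdot w'=0$.

(b) *The objective.* For small $\varepsilon$ put $t_0=0$, and put $t_j=\tau\sigma_j$ and $a_j=\varepsilon/t_j$ for $1\le j<\ell$. Then $\omega(a_j)=\tau\sigma_j^{-\theta}$. On $K=[0,1]$, with $\eta(x,y)=x-y$, define a continuous $f$ by $f(0)=0$ and
$$-f'(t)=\begin{cases}\displaystyle\sum_{j\le k}a_jb_j+\sum_{j>k}b_j,&t_{k-1}<t<t_k,\quad1\le k<\ell,\\[3mm]\tau w',&t>t_{\ell-1}.\end{cases}$$
Extend $f$ affinely to $\mathbb R$.

For $\lambda\in\Lambda$, the numbers $\lambda\cdot b_j$ are nonnegative and have sum $1$. For small $\varepsilon$, all values of $-f'_\lambda$ lie in $[0,1]$. Before $t_{\ell-1}$, the function $-f'_\lambda$ is nonincreasing and is at least $\sum_{j<\ell}(\lambda\cdot b_j)a_j$. After $t_{\ell-1}$, it equals
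$$\tau\lambda\cdot w'\le\sum_{j<\ell}(\lambda\cdot b_j)\,\omega(a_j)\le\omega\Big(\sum_{j<\ell}(\lambda\cdot b_j)a_j\Big).$$
By Lemma 5.2, $f$ is $\omega$-pseudoinvex. If $\omega(r)=r$, the same inequalities show that each $f_\lambda$ is convex.

(c) *The two gaps.* Use $\lambda_k$ on $[t_{k-1},t_k)$ for $k<\ell$, and use $\lambda^*$ on $[t_{\ell-1},1]$. By (5.3),
$$\gamma_w(0)\le\max_{k<\ell}t_k\big(a_k+O(\rho)a_1\big)=(1+O(\rho))\varepsilon,$$
where the $O(\rho)$ term does not depend on $\varepsilon$. In the order induced by $C$,
$$f(0)-f(1)\ge\sum_{j=1}^\ell t_{j-1}b_j+(1-t_{\ell-1})\tau w'=\tau\big(c_\ell(\theta)e-\nu b_\ell-t_{\ell-1}w'\big).$$
Hence $u(0)\ge(c_\ell(\theta)-\nu-o(1))\tau$ as $\varepsilon\to0$. Since $\tau$ is a constant times a power of $\varepsilon$, we get $\liminf S/\tau\ge c_\ell(\theta)-O(\rho)$. It remains to take $\rho$ small.

In the Pareto case, take both $b_j$ and $\lambda_j$ to be the $j$th unit vector. Then $\nu=0$ and all the $O(\rho)$ terms vanish. □

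**Remark 5.2** For invex $f$ and general $M$, Theorem 5.2 gives
$$\gamma_w(y)\le\varepsilon\ \Longrightarrow\ u(y)\le\Big(2\cos\frac\pi{\ell(C)+1}+o(1)\Big)\sqrt{M\varepsilon}\qquad\text{as }\varepsilon/M\to0.$$
The $o(1)$ term depends only on $C$, $e$ and $\varepsilon/M$. The constant is $1$ for two Pareto criteria and for Lorentz cones, and it is $\sqrt2$ for three Pareto criteria.

In the Pareto case with $\omega(r)=r$, we can compute $S$ exactly. Let $h(r)=\exp(r)-1-r$ for $r\ge0$, and let $A>0$. For a closed set $Z\subseteq[0,A]$, put $H(Z)=\sum_Ih(|I|)$. Here $I$ runs through the components of $[0,A]\setminus Z$, and $|\cdot|$ is Lebesgue measure.

**Lemma 5.4** *There are $0=r_0<\dots<r_n=A$ and $h_*\ge0$ with*
$$h(r_{j-1})+h(A-r_j)=h_*\qquad(1\le j\le n).$$
*If nonempty closed sets $Z_1,\dots,Z_n$ have union $[0,A]$, then $H(Z_i)\le h_*$ for some $i$.*

*Proof* For $n=1$ take $h_*=0$. Let $n\ge2$.

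(a) *The nodes.* For $0\le v\le h(A)$ put
$$R_v(r)=A-h^{-1}\big(\max\{v-h(r),0\}\big).$$
The continuous function $v\mapsto h(R_v^{n-1}(0))-v$ is positive at $0$ and negative at $h(A)$. Let $h_*$ be a zero, and put $r_j=R_{h_*}^j(0)$. Then $r_1>0$ and $r_n=A$. The map $R_{h_*}$ is nondecreasing, and it is strictly increasing on $[0,r_{n-1}]$. So the nodes have the required properties.

(b) *An invariant measure.* For $\beta\in[r_1,A]$ let $Q(\beta)=h^{-1}(h_*-h(A-\beta))$. The function $Q$ is continuous, increasing and concave, with $Q(r_j)=r_{j-1}$. In particular, $Q(\beta)<\beta$.

Put $b=h^{-1}(h_*/2)$. Then $Q(A-b)=b$, so $b<A/2$. Since $Q'(\beta)=h'(A-\beta)/h'(Q(\beta))$, we have $Q'(A-b)=1$. Thus $Q'$ is nonincreasing on $[A-b,A)$, with values in $(0,1]$.

Define $\psi=1$ on $[b,A-b]$. For $A-b<\beta<A$ define
$$\psi(\beta)=\prod_{j=0}^{k-1}Q'(Q^j(\beta)),$$
where $k$ is the least integer with $Q^k(\beta)\le A-b$. Extend $\psi$ by $\psi(A-r)=\psi(r)$. Then $\psi$ is positive on $(0,A)$ and is a nonincreasing function of $|r-A/2|$. Let $m$ be the measure with density $\psi$.

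For $A-b<\beta<A$ we have $\psi(\beta)=\psi(Q(\beta))Q'(\beta)$. Hence $m([A-b,\beta])=m([b,Q(\beta)])$, that is,
$$m([Q(\beta),\beta])=A-2b.\tag{5.4}$$
The reflection $r\mapsto A-r$ preserves $m$ and permutes the intervals $[Q(\beta),\beta]$. So (5.4) holds for all $\beta\in[r_1,A]$. Adding over the intervals $[r_{j-1},r_j]$ gives $m([0,A])=n(A-2b)$.

(c) *Compression.* It now suffices to show that $H(Z)>h_*$ implies $m(Z)<A-2b$. Let $q$ be a point of $Z$ nearest to $A/2$, and put
$$\alpha=q-|Z\cap[0,q]|,\qquad\beta=q+|Z\cap[q,A]|.$$
The gaps of $Z$ to the left of $q$ have total length $\alpha$, and those to the right have total length $A-\beta$. Since $h$ is superadditive,
$$h(\alpha)+h(A-\beta)\ge H(Z)>h_*.$$
So either $\beta<r_1$, or $\beta\ge r_1$ and $\alpha>Q(\beta)$. In both cases (5.4) gives $m([\alpha,\beta])<A-2b$.

Define $\pi:Z\to[\alpha,\beta]$ by $\pi(r)=q+|Z\cap[q,r]|$ for $r\ge q$, and $\pi(r)=q-|Z\cap[r,q]|$ for $r\le q$. This map carries Lebesgue measure on $Z$ to Lebesgue measure on $[\alpha,\beta]$. The point $\pi(r)$ lies between $q$ and $r$, so it is no farther from $A/2$ than $r$ is. Hence $\psi(\pi(r))\ge\psi(r)$, and $m(Z)\le m([\alpha,\beta])<A-2b$. □

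**Theorem 5.3** *Consider the Pareto case with $\omega(r)=r$, and let $0<\varepsilon<1$. There are $\varepsilon=t_0<\dots<t_n=1$ for which the numbers*
$$t_{j-1}+\varepsilon\ln\frac{t_j}{t_{j-1}}+\varepsilon\,\frac{1-t_j}{t_j}\qquad(1\le j\le n)\tag{5.5}$$
*have a common value $\Phi_n(\varepsilon)$. One has $S(\varepsilon)=\Phi_n(\varepsilon)$, and the supremum is attained by convex functions on $[0,1]$.*

*Proof* Take $A=\ln(1/\varepsilon)$ in Lemma 5.4, and put $t_j=\varepsilon\exp(r_j)$. The number (5.5) equals
$$\varepsilon\big(1+A+h(r_{j-1})+h(A-r_j)\big)=\varepsilon(1+A+h_*).$$

Let $p$ and $\delta$ be as in Lemma 5.1, and put
$$Y_i=\{t\in[\varepsilon,1]:\ p_i(s)-p_i(t)\le(s-t)\varepsilon/t\ \text{ for all }s\in[t,1]\}.$$
These sets are closed, contain $\varepsilon$ and $1$, and cover $[\varepsilon,1]$. We have $p_i(\varepsilon)\le\varepsilon$, and $p_i'(t)\le\varepsilon/t$ almost everywhere on $Y_i$. On a component $(a,b)$ of $[\varepsilon,1]\setminus Y_i$,
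$$p_i(b)-p_i(a)\le\frac{(b-a)\varepsilon}a=\int_a^b\frac\varepsilon t\,dt+\varepsilon h\Big(\ln\frac ba\Big).$$
Let $Z_i$ be the image of $Y_i$ under $t\mapsto\ln(t/\varepsilon)$. Adding these estimates gives
$$\delta\le p_i(1)\le\varepsilon(1+A+H(Z_i))\qquad(1\le i\le n).$$
By Lemma 5.4, $\delta\le\Phi_n(\varepsilon)$.

For the converse, take $K=[0,1]$ and $\eta(x,y)=x-y$. Define $f_j$ by $f_j(0)=0$ and
$$-f_j'(t)=\begin{cases}1,&t<t_{j-1},\\ \varepsilon/t,&t_{j-1}<t<t_j,\\ \varepsilon/t_j,&t>t_j.\end{cases}$$
Each $f_j$ is convex and $1$-Lipschitz. Using $f_1$ on $[0,t_1]$ and $f_j$ on $[t_{j-1},t_j]$, we get $\gamma_w(0)\le\varepsilon$. Finally, $f_j(0)-f_j(1)=\Phi_n(\varepsilon)$ for every $j$. □

**Example 5.1** For $n=1$ and $n=2$, with $t_1=\sqrt\varepsilon$ in the second case, Theorem 5.3 gives
$$\Phi_1(\varepsilon)=\varepsilon\Big(1+\ln\frac1\varepsilon\Big),\qquad\Phi_2(\varepsilon)=\sqrt\varepsilon+\frac\varepsilon2\ln\frac1\varepsilon.$$
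By Theorem 5.2, $\Phi_n(\varepsilon)/\sqrt\varepsilon\to2\cos\frac\pi{n+1}$ as $\varepsilon\to0$.

## 6 Conclusion

Rezaie and Zafarani [16] related the exact solutions of nonsmooth pseudoinvex vector problems to those of Minty inequalities. Under Condition (C) and the bound (2.1), we have obtained sharp estimates for approximate solutions.

For the Minty inequality the loss is logarithmic, whatever the number of criteria and the ordering cone. This was proved for compact convex sets, continuous skew kernels, and pseudoinvex and quasiinvex criteria. For the weak inequality with at least two invex criteria, the loss is a square root. Its best asymptotic constant, uniformly in the order unit, is determined by the chains of exposed faces of the cone. We do not know whether Theorem 4.1(2) remains true on weakly compact convex sets.
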